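# Universal Confidence Sets without a Growth Function – Optimal Rates for Quasiconvex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In [17] Vogel encloses a constraint set between a subset- and a superset-approximation, both obtained by relaxation and without knowledge of a growth function. We determine how close two such sets can be. The constraint function $g_0$ is lower semicontinuous and quasiconvex on the unit ball of $R^d$, $d\ge2$, and is observed with standard normal errors at $n$ uniformly distributed points.

Let $\gamma=2/(3(d+1))$. We construct approximations of $\{g_0\le t\}$ which are valid for every $n$, $g_0$ and $t$. For almost every $t$ at which the set has interior points, their expected Hausdorff distance is $O(n^{-\gamma})$. No growth or smoothness condition is assumed. No faster rate holds for all such functions, even for point estimates and Lipschitz functions.

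For the worst case of the distance averaged over $t\in[0,1]$, with sets containing a ball of fixed radius $r\le1/2$, the optimal order is $n^{-\gamma}$. It becomes $(\log n/n)^\gamma$ if all levels must be covered simultaneously. Relaxation by a deterministic uniform error bound cannot do better than $n^{-2/((d+1)(d+2))}$, even on a Lipschitz class.

**Keywords:** universal confidence sets, quasiconvex constraints, relaxation, lower bounds

**MSC2000:** 90C15, 62G15, 62C20, 52A27

## 1 Introduction

In [17] Vogel asks how the universal confidence sets of [16] can be obtained when the growth function of the true problem is unknown. If an estimate $g_n$ differs from $g_0$ by less than $\beta_n$, then $\{g_0\le t\}$ lies between $\{g_n\le t-\beta_n\}$ and $\{g_n\le t+\beta_n\}$. The gap between these sets serves to judge their quality. For quasiconvex functions obtained by curve estimation, a similar gap is used to estimate the inverse growth function. The results concern coverage. They leave open how large the gap is and whether another method would give a smaller one.

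No rate can be guaranteed at a prescribed level $t$, because $g_0$ may be arbitrarily flat there. We therefore consider almost all levels, and also the average over $t\in[0,1]$. In the regression model of section 2, for sets containing a ball of fixed radius, the expected average Hausdorff gap behaves as follows in the worst case.

| Method | Order of the gap |
|---|---|
| Best approximations valid at each level | $n^{-2/(3(d+1))}$ |
| Best approximations valid at all levels simultaneously | $(\log n/n)^{2/(3(d+1))}$ |
| Relaxation by a deterministic uniform bound, even for Lipschitz $g_0$ | at least $n^{-2/((d+1)(d+2))}$ |

The first rate is also attained for each fixed $g_0$ at almost every level whose set has interior points, and it is optimal in this sense too. The constants depend on the dimension, and we make no claim about computational effort.

Rates for convex level sets of densities were obtained by Polonik [10] and Tsybakov [14] under conditions on the growth near the level. Singh, Scott and Nowak [13] adapt to an unknown growth exponent in the Hausdorff metric. The asymptotic confidence regions of Qiao and Polonik [11] concern smooth functions and regular levels. Mukherjee, Patra, Johnson and Morita [9] treat quasiconvex regression under quadratic loss. We know of no earlier determination of the statistical Hausdorff rate under quasiconvexity alone.

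Two observations lead to the upper bounds. First, where the boundary is pointed, so that few observations bear on it, $g_0$ must move away from a typical level quickly. Second, only a few parts of the boundary are difficult at the same level. The first observation gives the exponent, and the second removes the logarithm.

Several tools are borrowed. Our cells are Macbeath regions, cf. [2], and the duality between caps and polar caps behind Lemma 2 is developed in [1]. The mean width is used to parametrize nested convex sets in [8]. Section 4 follows the multiscale approach to shape-restricted confidence bands [7], [5], and section 5 uses the intersection-union principle [3]. The lower bounds combine standard testing arguments [15] with bumps on a sphere as in [6]. Nested convex sets which change by one cap at a time occur in a counterexample in [4].

Section 2 describes the model, and section 3 contains the geometric estimates. The two constructions are given in sections 4 and 5. Section 6 shows that they are optimal, and section 7 compares them with relaxation.

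## 2 Universal Confidence Sets

Let $d\ge2$ and
$$\gamma:=\frac{2}{3(d+1)}.$$
Let $Q$ be the closed unit ball of $R^d$, and let $\mathcal Q$ be the class of lower semicontinuous quasiconvex functions $g_0:Q\to R$. The sets $M^t:=\{x\in Q: g_0(x)\le t\}$ are compact and convex. We observe
$$(X_i,Y_i),\qquad Y_i=g_0(X_i)+\xi_i,\qquad i=1,\dots,n.$$
The $X_i$ are uniform on $Q$, the $\xi_i$ are standard normal, and all these variables are independent. The class $\mathcal Q_r$ consists of those $g_0\in\mathcal Q$ for which $M^0$ contains a ball of radius $r$.

**Definition.** A *confidence pair* is a family of random closed sets $M^{sub}(t)\subset M^{sup}(t)\subset Q$, jointly measurable in $t$ and the data. It *covers at $t$* if $M^{sub}(t)\subset M^t\subset M^{sup}(t)$.

The pair is *levelwise valid* on a class, with error $\alpha$, if for each $g_0$ in the class and each $t$ it covers at $t$ with probability at least $1-\alpha$. It is *simultaneously valid* if, for each such $g_0$, with probability at least $1-\alpha$ it covers at all $t$.

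Our pairs depend on a parameter $\kappa\ge1$ and have error at most $\mathcal H(\kappa)=e^{-\kappa^2/2}$ for all $n$. They are therefore subset- and superset-approximations in the sense of [17]. Their quality is measured by the *gap* and the *average gap*
$$w(t):=d_H(M^{sub}(t),M^{sup}(t)),\qquad \bar w:=\int_0^1w(t)\,dt .$$
The Hausdorff distance $d_H$ is set to $2$ if one of the sets is empty.

We write $|K|$ for the volume of $K$, $h_K$ for its support function, and $B$ for the unit ball about the origin. The origin will sometimes be moved to another point of $Q$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and, where it occurs, on $r$.

For compact convex $K$ put
$$W(K):=|K|+\int_Bh_K(u)\,du,\qquad W(\emptyset):=0 .$$
Both summands are nonnegative, monotone and translation invariant. Define
$$A(t):=\max\Big\{1,\ \sup_{\beta>0}\frac{W(M^{t+\beta})-W(M^{t-\beta})}{\beta}\Big\}.$$
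The function $t\mapsto W(M^t)$ is nondecreasing with values in $[0,W(Q)]$. By Vitali's covering lemma, $\{t:A(t)>a\}$ has measure at most $C/a$ for $a\ge1$. Hence, for every $g_0\in\mathcal Q$,
$$A(t)<\infty\ \text{ for almost all }t,\qquad \int_0^1A(t)^{2/3}dt\le C. \tag{1}$$
The quantities $A(t)$ and $r$ enter only the analysis. The procedures do not use them.

Given a level $t$ and a batch of observations, let $\nu(R)$ be the number of design points in a set $R$. The *score* of $R\subset Q$ is
$$Z(R):=\nu(R)^{-1/2}\sum_{X_i\in R}(Y_i-t),$$
with $Z(R):=0$ if $\nu(R)=0$. If $R\not\subset Q$, we put $Z(R):=+\infty$.

## 3 Growth near the Boundary

For convex bodies $K,K'$ with the origin in their interiors, let $\|\cdot\|_K$ be the gauge of $K$, and put
$$\ell_K(x):=\log\|x\|_K,\qquad \rho(K,K'):=\max_{x\ne0}|\ell_K(x)-\ell_{K'}(x)|.$$
Thus $\rho(K,K')\le\varepsilon$ means $e^{-\varepsilon}K\subset K'\subset e^{\varepsilon}K$.

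Fix such a body $L$ and $0<\varepsilon\le1/20$. Let $D:=e^{2\varepsilon}L$ and $T:=\{x:|\ell_L(x)|\le\varepsilon\}$. For $x\in T$ define
$$S_x:=(D-x)\cap(x-D),\qquad R_x:=x+\tfrac1{2000}S_x,\qquad R_x^*:=x+\tfrac1{1000}S_x .$$
We call $R_x$ a *cell*. A *net* for $(L,\varepsilon)$ is a maximal set $\mathcal N\subset T$ for which the sets $R_x^*$, $x\in\mathcal N$, are pairwise disjoint. All $S_x$ contain a common ball, so nets are finite. Each point of $T$ belongs to some net.

**Lemma 1.** (i) Let $K$ be a convex body with $e^{-\varepsilon}L\subset K\subset D$. Then $|\ell_K(y)-\ell_K(x)|\le\varepsilon/100$ for all $x\in T$ and $y\in R_x^*$.

(ii) Let $a>0$, $\rho(K,L)\le\varepsilon$, $\rho(K',L)\le\varepsilon$ and $\rho(K,K')\ge(2a+1/25)\varepsilon$. Then every net contains a point at which $\ell_K$ and $\ell_{K'}$ have opposite signs and moduli at least $a\varepsilon$.

**Proof.** (i) Write $y=x+v/1000$ with $v\in S_x$. Since $x\pm v\in D$, we have $\|x\pm v\|_K\le e^{3\varepsilon}\le e^{6\varepsilon}\|x\|_K$. Convexity and $e^{6\varepsilon}-1\le7\varepsilon$ give
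$$\|x\pm v/1000\|_K\le(1+7\varepsilon/1000)\|x\|_K .$$
The two left-hand sides add up to at least $2\|x\|_K$. Hence $\|y\|_K/\|x\|_K$ differs from $1$ by at most $7\varepsilon/1000$, and we take logarithms.

(ii) On a ray where $\rho(K,K')$ is attained, choose $y$ with $\ell_K(y)=-\ell_{K'}(y)$. Then $y\in T$ and $|\ell_K(y)|\ge(a+1/50)\varepsilon$. By maximality, $R_y^*$ meets some $R_x^*$ with $x\in\mathcal N$. By (i), each of $\ell_K,\ell_{K'}$ changes by at most $\varepsilon/50$ from $y$ to $x$. □

Now let $M:=M^t$, and assume
$$rB\subset M,\qquad \rho(M,L)\le\varepsilon,\qquad A:=A(t)<\infty. \tag{2}$$
In particular $r\le1$ and $Q\subset2B$. Call $x\in T$ *clear* if $|\ell_M(x)|\ge\varepsilon/25$ and $R_x\subset Q$. By Lemma 1(i), $\ell_M$ then has constant sign and modulus at least $3\varepsilon/100$ on $R_x^*$. So the cell lies entirely inside or entirely outside $M$. For clear $x$ put
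$$\beta_x:=\min\Big\{1,\ \inf_{R_x}|g_0-t|\Big\}.$$

**Lemma 2.** Assume (2), and order the clear points $x_1,x_2,\dots$ of a net by increasing $\beta_x$. Then
$$\beta_{x_k}^2|R_{x_k}|\ge c\,\sqrt k\;\varepsilon^{1/\gamma}A^{-2}\qquad\text{for all }k.$$

**Proof.** We show that
$$A\beta_x|R_x|\ge c\,\varepsilon^{d+1}\qquad\text{for every clear }x, \tag{3}$$
and
$$\sum_{k:\ \beta_{x_k}\le\beta}|R_{x_k}|\le CA\beta\qquad\text{for every }\beta>0. \tag{4}$$

*Proof of (3).* Since $rB\subset D$ and $\|x\|_D\le e^{-\varepsilon}$, the set $D-x$ contains $(r\varepsilon/2)B$. Therefore $|R_x|\ge c\varepsilon^d$, which settles the case $\beta_x=1$.

Let $P$ be the polar body of $D-x$. The polar body of $S_x$ is $\operatorname{conv}(P\cup-P)\subset P-P$. We use two classical inequalities [12]. By John's theorem, $|S||S^\circ|\ge c$ for every convex body $S$ symmetric about the origin. By the Rogers–Shephard inequality, $|P-P|\le\binom{2d}{d}|P|$. Thus
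$$U:=\varepsilon P=\{u:\ h_D(u)-\langle u,x\rangle\le\varepsilon\}$$
satisfies
$$|U|\ge c\,\varepsilon^d/|R_x|,\qquad U\subset(2/r)B.$$
Fix $y\in R_x$ and $\beta>|g_0(y)-t|$. Because $x-y\in D-x$, we have $h_D(u)-\langle u,y\rangle\le2\varepsilon$ on $U$. It suffices to prove $A\beta\ge c\varepsilon^{d+1}/|R_x|$. We choose a convex set $K$ and a point $p$ as follows.

(a) If $\ell_M(x)>0$, let $K:=M$ and $p:=y$.

(b) If $\ell_M(x)<0$, let $K:=M^{t-\beta}$ and $p:=e^{\varepsilon/50}y$. Then $y\notin K$ and $p\in M$. If $K$ does not contain $(r/2)B$, then $M\setminus K$ contains half of a ball of radius $r/2$. This gives $A\beta\ge c$, which is enough. So we may assume $(r/2)B\subset K$.

In both cases
$$M^{t-\beta}\subset K\subset D,\qquad p\in M^{t+\beta},\qquad |p-y|\le\varepsilon,\qquad \|p\|_K\ge e^{\varepsilon/50}.$$
The gauge of $K$ is $(2/r)$-Lipschitz, so $\operatorname{dist}(p,K)\ge r\varepsilon/100$.

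The function $\varphi(u):=\langle u,p\rangle-h_K(u)$ is concave and positively homogeneous. It satisfies $\varphi\ge-4\varepsilon/r$ on $U$, and $\varphi(u_0)\ge r\varepsilon/100$ for some unit vector $u_0$. By superadditivity,
$$\varphi\ge r\varepsilon/200\qquad\text{on }u_0+(r^2/800)U\subset2B.$$
The positive part $\varphi_+$ equals $h_{\operatorname{conv}(K\cup\{p\})}-h_K$. Consequently
$$A\beta\ge\int_B\varphi_+=2^{-d-1}\int_{2B}\varphi_+\ge c\,\varepsilon|U|\ge c\,\varepsilon^{d+1}/|R_x|.$$

*Proof of (4).* The cells are disjoint subsets of $Q$, so we may assume $\beta<1$. For each $x$ in the sum choose $y\in R_x$ with $|g_0(y)-t|<2\beta$.

If $\ell_M(x)<0$, then $y\notin M^{t-2\beta}$. The set $y+S_x/2000$ is symmetric about $y$ and is contained in $R_x^*\subset M$. At least half of it therefore lies in $M\setminus M^{t-2\beta}$. The sets $R_x^*$ are disjoint, so these cells contribute at most $4A\beta$.

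If $\ell_M(x)>0$, apply Lemma 1(i) to $K:=M^{t+2\beta}\cap D$, which contains $y$. On $R_x$ we obtain $\ell_K\le\varepsilon/50$, while $\ell_M\ge3\varepsilon/100$. Hence
$$e^{-\varepsilon/50}R_x\subset M^{t+2\beta}\setminus M.$$
These images are disjoint, so these cells contribute at most $CA\beta$.

Finally, take $\beta=\beta_{x_k}$ in (4) and bound the first $k$ volumes from below by (3). This yields $A\beta_{x_k}\ge c\sqrt k\,\varepsilon^{(d+1)/2}$. Multiplication by (3) proves the lemma. □

The separate bounds $\beta_x\ge c\varepsilon^{(d+1)/2}/A$ and $|R_x|\ge c\varepsilon^d$ would lead only to the exponent $1/(2d+1)$. Inequality (3) shows that they cannot both be sharp in the same cell. A single growth function for the whole boundary does not record this.

## 4 Approximations for All Levels

Let $\mathcal S_n$ be the family of $d$-dimensional simplices in $Q$ with vertices in $n^{-1}\mathbb Z^d$. It has at most $(3n)^{d(d+1)}$ members. Define $\tau>0$ by
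$$\tau^2:=\kappa^2+2(d^2+d+1)\log(3n).$$
At level $t$, call $\Sigma\in\mathcal S_n$ *low* if $Z(\Sigma)\le-\tau$ and *high* if $Z(\Sigma)\ge\tau$.

Let $\mathcal K(t)$ consist of the compact convex subsets of $Q$, possibly empty, which meet every low simplex and contain no high simplex. Define $M^{sub}(t)$ as their intersection and $M^{sup}(t)$ as the closed convex hull of their union. If $\mathcal K(t)$ has no member, take the pair $(\emptyset,Q)$. The pair depends only on a finite pattern of labels and is therefore measurable.

**Theorem 1.** This pair is simultaneously valid on $\mathcal Q$ with error $\mathcal H(\kappa)/(3n)$. Moreover, with probability at least $1-1/n$, it covers at all levels and satisfies
$$w(t)\le C\big(A(t)^2\tau^2/n\big)^\gamma$$
for all $t$ such that $M^t$ contains a ball of radius $r$. In particular,
$$\sup_{g_0\in\mathcal Q_r}E\bar w\le C\big((\kappa^2+\log n)/n\big)^\gamma .$$

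**Proof.** Outside an event of probability $\mathcal H(\kappa)/(3n)$,
$$\Big|\sum_{X_i\in\Sigma}\xi_i\Big|<\tau\sqrt{\nu(\Sigma)}$$
for all $\Sigma\in\mathcal S_n$ with $\nu(\Sigma)\ge1$. Then every low simplex has a point with $g_0<t$, and every high simplex has a point with $g_0>t$. Thus $M^t\in\mathcal K(t)$ for all $t$, which proves validity.

By Chernoff's inequality, outside a further event of probability $1/(3n)$, every $\Sigma$ with $n|\Sigma|/|Q|\ge4\tau^2$ satisfies $\nu(\Sigma)\ge n|\Sigma|/(2|Q|)$. We exclude both events.

Every convex body $F\subset Q$ with $|F|\ge C/n$ contains some $\Sigma\in\mathcal S_n$ with $|\Sigma|\ge c|F|$. Indeed, the John ellipsoid of $F$ has volume at least $d^{-d}|F|$, so all its semiaxes are at least $c|F|$. Take a largest simplex in the concentric ellipsoid of half the size, and round its vertices to the grid. For large $C$, the displacements are as small as we wish in the norm of the ellipsoid.

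For a sufficiently large $C_1$ we obtain the following statement.

(∗) Let $F\subset Q$ be a convex body, $0<\beta\le1$ and $\beta^2|F|\ge C_1\tau^2/n$. If $g_0\le t-\beta$ on $F$, then $F$ contains a low simplex. If $g_0\ge t+\beta$ on $F$, then it contains a high one.

In fact, the simplex just constructed satisfies $\beta\sqrt{\nu(\Sigma)}\ge2\tau$.

Now move the origin so that $rB\subset M:=M^t$, and let $\varepsilon:=C_2(A(t)^2\tau^2/n)^\gamma$. If $\varepsilon>1/20$, the assertion follows from $w(t)\le2$. Otherwise apply section 3 with $L=M$. For large $C_2$, Lemma 2 gives $\beta_x^2|R_x|\ge2C_1\tau^2/n$ for every clear $x$. Let $K\in\mathcal K(t)$.

Suppose that $\ell_M(x)=-\varepsilon$ and $x\notin K$. Then one half of $R_x$, cut off by a hyperplane through $x$, misses $K$. By (∗) this half contains a low simplex, a contradiction. Hence $e^{-\varepsilon}M\subset K$.

Suppose that $y\in K$ and $\ell_M(y)=\varepsilon$. Put $x:=e^{-\varepsilon/2}y$. Lemma 1(i), applied to $K\cap D$, shows that $R_x\subset K$. The point $x$ is clear and lies outside $M$, so $R_x$ contains a high simplex. This is again a contradiction. Hence $K\subset e^\varepsilon M$.

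It follows that $w(t)\le2(e^\varepsilon-e^{-\varepsilon})\le5\varepsilon$. The bound on $E\bar w$ follows from (1), since $2\gamma\le2/3$. □

## 5 Approximations for One Level

Fix $t$. We improve the pair of section 4 in stages. Each stage proposes a body with half the previous error and checks the proposal on fresh observations.

Let $\varepsilon_j:=2^jn^{-\gamma}$, and let $J$ be the largest integer with $\varepsilon_J\le1/20$. Use $\lceil n/2\rceil$ observations to compute the pair $(M^-,M^+)$ of section 4. From the others reserve, for each $j=1,\dots,J$, two batches of size $m_j:=\lfloor n2^{-j-2}\rfloor$. All batches are disjoint.

*Start.* If $J<1$ or $M^-$ has no interior point, return $(M^-,M^+)$. Otherwise move the origin to the center of a largest ball in $M^-$. If $M^+\not\subset e^{\varepsilon_J}M^-$, again return $(M^-,M^+)$. In the remaining case put $L_J:=M^-$.

*Stage $j$, for $j=J,\dots,1$.* Choose a net $\mathcal N$ for $(L_j,\varepsilon_j)$. A convex body $K$ with $\rho(K,L_j)\le\varepsilon_j$ is said to *fit a batch with margin $a$* if
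$$\operatorname{sign}(\ell_K(x))\,Z(R_x)>\kappa\qquad\text{for all }x\in\mathcal N\text{ with }|\ell_K(x)|\ge a\varepsilon_j .$$
Propose any $K$ which fits the first batch with margin $1/25$. If it also fits the second batch with margin $4/25$, accept it and put $L_{j-1}:=K$. If there is no proposal, or if the proposal is not accepted, stop.

*Output.* If $L_j$ is the last body defined, return
$$M^{sub}(t):=e^{-\varepsilon_j}L_j\cap Q,\qquad M^{sup}(t):=e^{\varepsilon_j}L_j\cap Q.$$

All choices can be fixed in advance as functions of the finitely many possible outcomes of the score comparisons. This ensures measurability.

**Theorem 2.** This pair is levelwise valid on $\mathcal Q$ with error $\mathcal H(\kappa)$. If $M^t$ contains a ball of radius $r$, then for all $n$
$$Ew(t)+E\,d_H(M^{sup}(t),M^t)\le C\,(\kappa A(t))^{2/3}\,n^{-\gamma}. \tag{5}$$
Consequently, $Ew(t)=O(n^{-\gamma})$ for every $g_0\in\mathcal Q$ and almost every $t$ such that $M^t$ has interior points. Furthermore,
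$$\sup_{g_0\in\mathcal Q_r}E\bar w\le C\kappa^{2/3}n^{-\gamma}.$$

**Proof.** Write $M=M^t$ and $A=A(t)$.

*Validity.* The initial pair fails to cover with probability at most $\mathcal H(\kappa)/3$. Suppose that it covers and that the stages begin. Then $\rho(L_J,M)\le\varepsilon_J$. Call a proposal $K$ at stage $j$ *false* if $\rho(K,M)>\varepsilon_j/2$. The output covers unless the first false proposal is accepted.

Condition on all data used up to and including that proposal. We have $\rho(L_j,M)\le\varepsilon_j$. Lemma 1(ii), with $a=4/25$, gives a net point $x$ at which $\ell_K$ and $\ell_M$ have opposite signs and moduli at least $4\varepsilon_j/25$. By Lemma 1(i), the whole cell $R_x$ lies inside $M$ if $\ell_K(x)>0$, and outside $M$ if $\ell_K(x)<0$.

The second batch is independent of the choice of $x$. The check at this one cell therefore succeeds with probability at most $P(\xi_1>\kappa)\le\mathcal H(\kappa)/2$. The events that the first false proposal occurs at stage $j$ are disjoint. Hence the total error is at most $\mathcal H(\kappa)/3+\mathcal H(\kappa)/2$.

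*The start.* In proving (5) we may assume that $(\kappa A)^{2/3}n^{-\gamma}$ is below a small constant, since all distances are at most $2$. Then $J\ge1$. Since $3\gamma\le2/3$, the quantity $A^2(\kappa^2+\log n)/n$ is also as small as we wish.

By Theorem 1, with probability at least $1-2/n$, the initial pair covers and has gap at most $r/80$. On this event $M^-$ contains a ball of radius $r/2$. After the change of origin,
$$M^+\subset M^-+(r/80)B\subset(1+1/40)M^-\subset e^{\varepsilon_J}M^-.$$
Thus the stages begin, and $(r/2)B\subset M$. We work on this event.

*One stage.* Suppose that stage $j$ is reached with $\rho(L_j,M)\le\varepsilon_j$. Call it *good* if $M$ fits both batches with margin $1/25$.

In a good stage a proposal $K$ exists. Both $K$ and $M$ fit the first batch, so Lemma 1(ii) gives $\rho(K,M)<3\varepsilon_j/25$. Wherever $|\ell_K(x)|\ge4\varepsilon_j/25$, the number $\ell_M(x)$ has the same sign and modulus at least $\varepsilon_j/25$. Hence $K$ is accepted, and $\rho(L_{j-1},M)\le\varepsilon_{j-1}$.

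We bound the conditional probability that the stage is not good. A cell with $|\ell_M(x)|\ge\varepsilon_j/25$ and $R_x\not\subset Q$ lies outside $M$ and passes automatically. For a clear point $x$, given the design, the check fails with probability at most
$$\exp\Big(-\tfrac12\big(\beta_x\sqrt{\nu(R_x)}-\kappa\big)_+^2\Big)\le\exp\Big(\frac{\kappa^2}2-\frac{\beta_x^2\nu(R_x)}4\Big).$$
The count $\nu(R_x)$ is binomial and $\beta_x\le1$. The expectation of this bound is therefore at most $\exp(\kappa^2/2-cm_j\beta_x^2|R_x|)$.

We have $m_j\ge n2^{-j-3}$ and $1/\gamma\ge4$, so $m_j\varepsilon_j^{1/\gamma}\ge8^{j-1}$. By Lemma 2, with $r/2$ in place of $r$, the stage fails to be good with probability at most
$$\min\Big\{1,\ 2e^{\kappa^2/2}\sum_{k\ge1}e^{-c\sqrt k\,8^j/A^2}\Big\}\le p_j:=\min\big\{1,\ Ce^{\kappa^2/2-c8^j/A^2}\big\}.$$
This bound does not depend on the number of cells.

*Summation.* Let $j$ be the first stage which is not good, and put $j=0$ if there is none. Then $\rho(L_j,M)\le\varepsilon_j$. Every accepted proposal satisfies $\rho(L_{i-1},L_i)\le\varepsilon_i$. Whatever happens from stage $j$ onwards, the output thus satisfies
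$$e^{-3\varepsilon_j}M\subset M^{sub}(t)\subset M^{sup}(t)\subset e^{3\varepsilon_j}M.$$
Both distances in (5) are then at most $13\varepsilon_j$. So the left-hand side of (5) is at most
$$\frac8n+Cn^{-\gamma}\Big(1+\sum_{j\ge1}2^jp_j\Big).$$
Splitting the sum at $8^j=\kappa^2A^2/c$ shows that it is at most $C(\kappa A)^{2/3}$. This proves (5). The remaining assertions follow from (1). □

## 6 Lower Bounds

From now on the origin is the center of $Q$. Let $\mathcal L$ be the class of quasiconvex functions $Q\to[0,1]$ which vanish on $B/2$ and have Lipschitz constant at most $8$. Then $\mathcal L\subset\mathcal Q_r$ for $r\le1/2$. We construct members of $\mathcal L$ whose level sets grow by one small bump at a time.

Let $0<\delta\le1$. Take smooth bumps of radius $2\sqrt\delta$ around a maximal $\sqrt\delta$-separated subset of the unit sphere, and divide them by their sum. This gives a partition of unity $\chi_0,\dots,\chi_{b-1}$ with $b\asymp\delta^{-(d-1)/2}$. The supports have bounded overlap and area at most $C\delta^{(d-1)/2}$. Moreover,
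$$\max\chi_k\ge c,\qquad \|\nabla^2\chi_k\|\le C/\delta,$$
where $\nabla^2$ is the spherical Hessian. Extend the sequence $(\chi_k)$ periodically, and put
$$N:=b\lceil1/\delta\rceil\asymp\delta^{-(d+1)/2},\qquad I_i:=[i/N,(i+1)/N),\quad 0\le i<N.$$
For $\theta\in[0,1]^N$ and $t\in I_i$ define, on the sphere,
$$f_t^{\delta,\theta}:=2-\frac t2-c_0\delta\Big(\sum_{k<i}\chi_k+\theta_i\chi_i\Big).$$
Each complete period in the sum contributes the constant $1$. For small $c_0$ we therefore have $1\le f_t^{\delta,\theta}\le2$ and $\|\nabla^2f_t^{\delta,\theta}\|\le1$. So $\nabla^2f_t^{\delta,\theta}+f_t^{\delta,\theta}\,\mathrm{Id}$ is positive semidefinite, and the positively homogeneous extension of $f_t^{\delta,\theta}$ is convex.

Let $f_t$ be one such family, or a countable convex combination of such families. Put
$$K_t:=\{0\}\cup\{x\neq0:\ |x|f_t(x/|x|)\le1\},\qquad g(x):=\min\big\{1,\ \inf\{t\in[0,1):x\in K_t\}\big\}.$$
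The $K_t$ are increasing convex bodies between $B/2$ and $B$. Since $f_t$ is right-continuous in $t$, we have $\{g\le t\}=K_t$ for $0\le t<1$. For $t<t'<1$ we have $f_{t'}\le(1-(t'-t)/4)f_t$, and hence $K_{t'}\supset K_t+\frac{t'-t}8B$. Thus $g\in\mathcal L$.

**Lemma 3.** In a family which has weight $a$ in the combination, replace one parameter $\theta_i$ by $\theta_i'$. Denote the resulting objects by $g'$ and $K_t'$. Then
$$d_H(K_t,K_t')\ge c_1a\delta|\theta_i-\theta_i'|\quad\text{for }t\in I_i,\qquad \|g-g'\|_2^2\le Ca\,\delta^{1/\gamma},$$
where $c_1>0$ depends only on $d$. The total variation distance between the two laws of the sample is at most $C(na\delta^{1/\gamma})^{1/2}$.

**Proof.** Take the boundary point of the larger body in a direction which maximizes $\chi_i$. The gauge of the smaller body exceeds $1$ there by at least $ca\delta|\theta_i-\theta_i'|$. This gauge is $2$-Lipschitz, which gives the first inequality.

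The level sets agree for $t\notin I_i$, so $|g-g'|\le1/N$. For $t\in I_i$, polar coordinates give $|K_t\triangle K_t'|\le Ca\delta^{(d+1)/2}$. Hence
$$\|g-g'\|_2^2\le\frac1N\int_{I_i}|K_t\triangle K_t'|\,dt\le Ca\delta^{3(d+1)/2}.$$
The Kullback–Leibler divergence of the two laws is $n\|g-g'\|_2^2/(2|Q|)$. Pinsker's inequality completes the proof. □

An *estimate* is a family of nonempty random compact sets $\hat M_n(t)$, jointly measurable in $t$ and the data.

**Theorem 3.** (i) For every $n$, every estimate, and every pair which is levelwise valid on $\mathcal L$ with error $1/4$,
$$\sup_{g_0\in\mathcal L}E\int_0^1d_H(\hat M_n(t),M^t)\,dt\ge cn^{-\gamma},\qquad \sup_{g_0\in\mathcal L}E\bar w\ge cn^{-\gamma}.$$

(ii) Let $\alpha_n=o(n^{-\gamma})$. For every sequence of estimates there is one function $g_0\in\mathcal L$ such that
$$\limsup_{n\to\infty}P\big(d_H(\hat M_n(t),M^t)>\alpha_n\big)=1\qquad\text{for almost all }t\in[0,1].$$

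(iii) For $n\ge n_0(d)$, every pair which is simultaneously valid on $\mathcal L$ with error $1/4$ satisfies
$$\sup_{g_0\in\mathcal L}E\bar w\ge c\,(\log n/n)^\gamma .$$

**Proof.** (i) Use a single family with $\theta\in\{0,1\}^N$ and $\delta=cn^{-\gamma}$. Choose $c$ so that the total variation distance in Lemma 3 is at most $1/4$. Let $t\in I_i$, and compare two parameters which differ only in $\theta_i$.

By the triangle inequality, the two risks of an estimate at level $t$ add up to at least $3c_1\delta/4$. Under either parameter, a valid pair encloses both $K_t$ and $K_t'$ with probability at least $1/4$. On that event $w(t)\ge c_1\delta$. Both assertions follow by averaging over $\theta$ and $t$.

(ii) Choose $n_1<n_2<\dots$ with $\alpha_{n_j}\le4^{-j}n_j^{-\gamma}$. Put $\delta_j:=n_j^{-\gamma}$ and
$$f_t:=\sum_{j\ge1}2^{-j}f_t^{\delta_j,\theta^j}.$$
Let all parameters be independent and uniform on $[0,1]$.

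Fix $t$ and $j$. Let $\vartheta$ be the parameter of the $j$-th family whose interval contains $t$, and condition on all other parameters. By Lemma 3, the values of $\vartheta$ for which a given set lies within $\alpha_{n_j}$ of $K_t$ form a set of diameter at most $C2^{-j}$. Also by Lemma 3, the law of $n_j$ observations is within $C2^{-j/2}$ in total variation of the law for $\vartheta=0$. Hence the prior mean of
$$q_j(t):=P\big(d_H(\hat M_{n_j}(t),K_t)\le\alpha_{n_j}\big)$$
is at most $C2^{-j/2}$. By Fubini's theorem there is a choice of the parameters with $\int_0^1\sum_jq_j(t)\,dt<\infty$. For this choice, $q_j(t)\to0$ for almost all $t$.

(iii) Use a single family with $\delta=(c_2\log n/n)^\gamma$, and let $\theta$ be uniform on $\{0,1\}^N$. Put
$$F_i:=2-\frac i{2N}-c_0\delta\sum_{k<i}\chi_k .$$
For $t\in I_i$, the function $f_t$ depends only on $\theta_i$ and lies between $F_{i+1}$ and $F_i$. The bodies with gauges $F_0,\dots,F_N$ thus bound $N$ disjoint shells which do not depend on $\theta$. The parameter $\theta_i$ affects $g$ only in the $i$-th shell. Hence
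$$g=g^*+\sum_i\theta_i\psi_i,$$
where $g^*$ is fixed and the $\psi_i$ are nonzero on disjoint sets.

The $\theta_i$ are therefore independent given the data. Their posterior log-odds are
$$\Lambda_i=\sum_k\psi_i(X_k)\xi_k+\big(\theta_i-\tfrac12\big)\sum_k\psi_i(X_k)^2.$$
By Lemma 3, $E|\Lambda_i|\le s+s^2/2$ with $s^2=Cc_2\log n$. For large $n$ we have $\log N\ge\frac14\log n$. For small $c_2$ and large $n$ it follows that $E|\Lambda_i|\le\frac1{32}\log N$.

Two applications of Markov's inequality show that, with probability at least $3/4$, at most $N/4$ indices satisfy $|\Lambda_i|>\frac12\log N$. Call this event $G$. For an index with $|\Lambda_i|\le\frac12\log N$, each value of $\theta_i$ has posterior probability at most $1-1/(2\sqrt N)$.

Call $i$ *decided* if $w(t)<c_1\delta$ on a subset of $I_i$ of positive measure. By Lemma 3, at most one value of a decided $\theta_i$ is compatible with simultaneous coverage. If $G$ occurs and at least $N/2$ indices are decided, the posterior probability of coverage is at most
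$$\big(1-1/(2\sqrt N)\big)^{N/4}=o(1).$$
So at least $N/2$ indices are decided with probability at most $1/4+1/4+o(1)$. For large $n$ we conclude that $\bar w\ge c_1\delta/2$ with probability at least $1/3$. Taking expectations proves (iii). □

For fixed $r\le1/2$ and $\kappa\ge2$, Theorems 1–3 give the first two rows of the table in section 1.

## 7 Relaxation

Let $g_n$ be a lower semicontinuous random function computed from the sample. Let $\beta_n$ be a number such that
$$P\Big(\sup_Q|g_n-g_0|\ge\beta_n\Big)\le\frac14\qquad\text{for all }g_0\in\mathcal L. \tag{6}$$
This is the uniform concentration assumption of [17], imposed on $Q$ and required only for the class $\mathcal L$. The corresponding relaxed sets are
$$M^{sub}(t)=\{g_n\le t-\beta_n\},\qquad M^{sup}(t)=\{g_n\le t+\beta_n\}.$$

**Theorem 4.** For every choice of $g_n$ and $\beta_n$ satisfying (6), the relaxed sets obey
$$\sup_{g_0\in\mathcal L}E\bar w\ge c\,n^{-2/((d+1)(d+2))}.$$

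**Proof.** We first bound $\beta_n$ from below. Let $p:=(3/4,0,\dots,0)$, $F:=\operatorname{conv}(B/2\cup\{p\})$ and $0<h\le1/4$. The functions
$$g(x):=\operatorname{dist}(x,F),\qquad g'(x):=\max\big\{g(x),\ \min\{h,(x_1-3/4+h)_+\}\big\}$$
belong to $\mathcal L$, and $g'(p)-g(p)=h$. They differ by at most $h$, and only where $\operatorname{dist}(x,F)<h$ and $x_1>3/4-h$. All such points lie within $11h$ of $p$. Hence $\|g-g'\|_2^2\le Ch^{d+2}$.

For $h:=cn^{-1/(d+2)}$, the two laws of the sample are within $1/4$ in total variation. By (6), with positive probability $g_n$ is within $\beta_n$ of both functions. Thus $h\le2\beta_n$.

Now let $g_0$ be the function of section 6 for a single family with $\theta=0$ and $\delta=ch^{2/(d+1)}$, where $c$ is so small that $1/N\le h$. For $0\le t<1-h$, a whole bump is added between the levels $t$ and $t+h$. As in Lemma 3, this gives $d_H(M^t,M^{t+h})\ge c_1\delta$.

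With probability at least $3/4$ the relaxed sets cover at all levels. Since $h\le2\beta_n$, they also satisfy $M^{sub}(t+h)\subset M^{sup}(t)$. On this event every point of $M^{t+h}$ lies within $w(t+h)+w(t)$ of $M^t$. Therefore
$$w(t)+w(t+h)\ge c_1\delta\qquad\text{for }0\le t<1-h.$$
Integration gives $\bar w\ge3c_1\delta/8$ on this event, which proves the theorem. □
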